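\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Optimal Nearest Neighbor Classification\\ from Anatomized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a classifier can be learned from
training data published by \emph{anatomy}. Mancuhan and Clifton bounded the
nearest neighbor error by twice the Bayesian error of the anatomized data,
which can exceed that of the original data. We give the neighbors signed
weights and prove that 1) the resulting classifier converges to the
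Bayesian error of the original data, without smoothness or independence
assumptions, and 2) under $l$-diversity, a sensitive value held by $N_s$ of
the $N$ records is worth $(N_s/l)(1-lN_s/N)$ unprotected records in the
minimax convergence rate. A new grouping rule attains this rate for all
sensitive values at once. No classifier does better under any rule that
forms the groups from the sensitive attribute. For every feasible $l$ except
the largest, the bounds match up to constants that do not depend on $N$, $l$
or the sensitive attribute.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A publisher of personal data has to protect individuals while keeping the
data useful for analysis. One common requirement is $l$-diversity
\cite{ldiv}: records are placed in groups, and no sensitive value may take up
more than a fraction $1/l$ of a group. The anatomy method of Xiao and Tao
\cite{anatomy} meets this requirement without altering any value. It releases
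the identifying attributes and the sensitive attribute in two tables that are
linked only by group numbers.

Mancuhan and Clifton \cite{mc16} studied the $k$ nearest neighbor classifier
($k$-NN) trained on the join of these tables. They state the asymptotic error
bounds $R_A^*\le R_A\le 2R_A^*$, where $R_A^*$ is the Bayesian error of the
joined data, and a rate $O((Nl)^{-2/(d+1)})$ at which the 1-NN error
approaches its own limit. The user of a classifier, however, meets test
records from the original population, whose Bayesian error $R^*$ can be
smaller than $R_A^*$.

We prove that $R^*$ itself can be reached, and we find the best possible rate.
Suppose that the sensitive value $s$ occurs in $N_s$ of the $N$ training
records. Under the usual smoothness and margin conditions, unprotected data
give an excess error of order $N_s^{-\gamma}$ on test records with this value,
for a known exponent $\gamma$ \cite{at}. Our main result,
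Theorem~\ref{th:main}, says that anatomization replaces $N_s$ by
\begin{equation}
\label{eq:ns}
n_s=\frac{N_s}{l}\Bigl(1-\frac{lN_s}{N}\Bigr).
\end{equation}
With $m$ equally frequent sensitive values, $l$-diversity therefore costs a
factor of order $l$ in sample size when $m\ge 2l$, and a factor of order $l^2$
when $m=l+1$.

\emph{We consider a categorical sensitive attribute, and groups that are
formed by looking at that attribute only.} The algorithm of Xiao and Tao is of
this kind. Our subject is utility, and we claim no privacy beyond
$l$-diversity. Population-level associations can be learned from the released
tables, and this also underlies the attack of Kifer \cite{kifer}. The
contributions are as follows:
\begin{enumerate}
\item We define a signed $k$-NN classifier whose error tends to $R^*$. This
removes both the factor $2$ and the substitution of $R_A^*$ for $R^*$. It
applies to the output of the Xiao--Tao algorithm with random tie breaking.
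\item We give a grouping rule, \emph{traded anatomy}, that delivers the
effective sample size \eqref{eq:ns} for every sensitive value simultaneously.
\item We prove a matching finite-sample lower bound for all classifiers and
all grouping rules of the above kind, with groups of any size.
\item We show that on some tables the Xiao--Tao algorithm loses a further
factor of order $l$ on the rarer sensitive values.
\end{enumerate}

Sections~\ref{sec:rel} and \ref{sec:def} cover earlier work and definitions.
Section~\ref{sec:err} gives the error bounds, Section~\ref{sec:weights}
constructs the weights, and Section~\ref{sec:conv} determines the convergence
rate.

\section{Related Work}
\label{sec:rel}

The closest work is that of Mancuhan and Clifton \cite{mc16}, who adapted the
bounds of Cover and Hart \cite{ch} to anatomized data. Their later papers on
instance-based learning \cite{mc17} and support vector classifiers
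\cite{mcsvm} also argue that anatomized training data should perform like the
original data. For unprotected data, Stone \cite{stone} proved that $k$-NN is
universally consistent, and Audibert and Tsybakov \cite{at} found the minimax
rates under smoothness and margin conditions. We follow the latter in passing
from pointwise estimates to excess error and in using a hypercube of bumps for
the lower bound.

Learning from label proportions has the same observation structure as anatomy,
except that the aggregated attribute is the one to be predicted. Recovering
conditional means by signed combinations of group totals goes back to Goodman
\cite{goodman}, and Quadrianto et al.\ \cite{quad} used it for learning. For
groups of $l$ i.i.d.\ records, Busa-Fekete et al.\ \cite{busa} and Applebaum et
al.\ \cite{apple} obtained sample complexities linear in $l$, with a lower
bound in \cite{busa}. Bi et al.\ \cite{bi} estimated parametric densities from
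i.i.d.\ groups whose internal pairing is lost, at a rate uniform in the group
size. Oliveira and Saporito \cite{os} estimated a class-conditional probability
from groups of given composition. They defined an effective sample size through
least squares weights, and proved matching lower bounds under conditions on the
compositions. Their inequalities imply that this size is at most $N_s/l$ for
$l$-diverse groups, so the factor $1/l$ in \eqref{eq:ns} was to be expected.

Our lower bound has to control the information in a shuffled group. We use the
blanket decomposition that Balle et al.\ \cite{blanket} introduced for
differential privacy. Han and Niles-Weed \cite{hnw} proved related divergence
bounds for permutation mixtures by other methods.

These works take the groups to be either i.i.d.\ or given in advance. In
anatomy, the groups obey a diversity constraint and the publisher chooses them.
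To our knowledge, the best choice, the factor $1-lN_s/N$, and the minimax
classification rate have not been obtained before.

\section{Definitions and Notations}
\label{sec:def}

The first three definitions describe the data and its publication.

\begin{definition}
The \emph{training data} consists of $N$ records $(X_i,S_i,Y_i)$, with
identifying attributes $X_i\in\mathbb{R}^d$, sensitive attribute
$S_i\in\{1,\dots,m\}$ and class label $Y_i\in\{-1,1\}$. Given the
\emph{sensitive column} $(S_1,\dots,S_N)$, the pairs $Z_i=(X_i,Y_i)$ are
independent, and $Z_i$ has law $P_{S_i}$.
\end{definition}

\begin{definition}
Let $l\ge2$. A partition of the records into groups is \emph{$l$-diverse} if
each sensitive value occurs at most $|\mathcal G|/l$ times in each group
$\mathcal G$. For every numbered group, \emph{anatomization} \cite{anatomy}
publishes the multiset of its $Z_i$ in the \emph{identifier table} $IT$ and the
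multiset of its $S_i$ in the \emph{sensitive table} $ST$.
\end{definition}

\begin{definition}
A \emph{grouping rule} computes a numbered $l$-diverse partition from the
sensitive column and independent random choices.
\end{definition}

The \emph{Xiao--Tao rule} keeps one bucket of records for each sensitive value.
It repeatedly forms a group by drawing one random record from each of the $l$
currently largest buckets, and numbers the groups in order of creation. We
break ties between buckets uniformly at random at each step.

Our classifier uses weights that cancel the contributions of all sensitive
values but one. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{definition}
\label{def:w}
Fix the sensitive column and a value $s$. Let $w_1,\dots,w_N$ be real weights
that are constant on each group and computed from $ST$. They have
\emph{strength $n$ for $s$}, where $0<n\le N$, if
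\begin{equation}
\label{eq:w1}
\max_i|w_i|\le 1/n\qquad\text{and}\qquad\sum_iw_i^2\le 1/n
\end{equation}
always hold and, over the random choices of the grouping rule,
\begin{equation}
\label{eq:w2}
\Bigl\|\sum_iw_ia_{S_i}-a_s\Bigr\|_q\le \frac{q}{\sqrt n}
\qquad\text{for all }a\in[-1,1]^m\text{ and }q\ge2 .
\end{equation}
\end{definition}

\begin{definition}
For a test point $(x,s)$, let $B_r$ be the closed Euclidean ball of radius $r$
around $x$, and let $\rho$ be the distance from $x$ to the $k$-th nearest $X_i$.
Using the weights for $s$, the \emph{signed $k$-NN classifier} predicts the
sign of the vote
\[
\sum_iw_iY_i\,\ind\{X_i\in B_\rho\}.
\]
\end{definition}

The vote can be computed from $IT$ and $ST$. Let $\mu_s$ be the law of $X$
under $P_s$, and let $f_s(x)=\E[Y\mid X=x,S=s]$. The next definition is needed
only for convergence rates.

\begin{definition}
Fix $\beta,L,C_0>0$, $\alpha\ge0$ and $b\ge1$. The class $\mathcal P$ contains
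the families $(P_1,\dots,P_m)$ such that, for every $s$:
\begin{enumerate}
\item $\mu_s$ is supported on $[0,1]^d$ and has a density between $1/b$ and $b$
there.
\item For each $x\in[0,1]^d$ there is a polynomial $T_x$ of degree less than
$\beta$ with $|f_s(x')-T_x(x')|\le L|x'-x|^\beta$ on $[0,1]^d$ (H\"older
condition).
\item $\mu_s(0<|f_s|\le u)\le C_0u^\alpha$ for all $u>0$ (margin condition).
\end{enumerate}
Its rate exponent is $\gamma=\beta(1+\alpha)/(2\beta+d)$.
\end{definition}

We now fix the remaining notation. Test records are not anatomized. A test
record has sensitive value $s$ with probability $\omega_s$, and then has law
$P_s$. The error rate $R(\hat y)$ of a classifier $\hat y$ and the Bayesian
error $R^*$ satisfy
\[
R(\hat y)-R^*=\sum_s\omega_s\mathcal E_s,\qquad
\mathcal E_s=\int|f_s(x)|\,\ind\{\hat y(x,s)\ne\sgn f_s(x)\}\,\mu_s(dx).
\]
Unless the records are stated to be i.i.d., we condition on the sensitive
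column. We then number the values so that their counts satisfy
$N_1\ge\dots\ge N_m\ge1$, and assume $N_1<N/l$. No $l$-diverse partition exists
if $N_1>N/l$. We always assume that $2l$ divides $N$, which costs fewer than
$2l$ suppressed records. Put
\[
G=\frac Nl,\qquad p_s=\frac{N_s}N,\qquad \pi_s=lp_s,\qquad
V_s=\pi_s(1-\pi_s),\qquad \kappa=1+\frac1{l(1-\pi_1)} .
\]
Then $n_s=GV_s/l$. If the data would also admit $(l+1)$-diversity, then
$N_1\le N/(l+1)$ and hence $\kappa\le5/2$. We call $s$ \emph{heavy} if
$\pi_s>1/2$, and \emph{light} otherwise.

We will use the inequality of Rio \cite{rio}: martingale differences $\Gamma_j$
satisfy, for $q\ge2$,
\begin{equation}
\label{eq:rio}
\Bigl\|\sum_j\Gamma_j\Bigr\|_q^2\le(q-1)\sum_j\|\Gamma_j\|_q^2 .
\end{equation}

\section{Error Bounds of Signed $k$-NN}
\label{sec:err}

We begin by explaining why the classifier has to change. The anatomized $k$-NN
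classifier of \cite{mc16} takes a majority vote in the join of $IT$ and $ST$,
with distances measured in $\mathbb{R}^{d+1}$. Its error is not bounded by any
multiple of $R^*$, even when $X$ and $S$ are independent.

\begin{proposition}
\label{prop:join}
Let training and test records be i.i.d., with $S$ uniform on $m>l$ values, $X$
uniform on $[0,1]$ and independent of $S$, and $Y=1$ exactly when $S=1$. Then
$R^*=0$. For any grouping rule with groups of size $l$ and any fixed odd $k$,
the majority vote in the join has expected error at least $1/(2m)-o(1)$.
\end{proposition}

\begin{proof}
Exactly a fraction $1/l$ of the joined rows with sensitive value $1$ have label
$1$. Given the sensitive column and the partition, their $X$ values are i.i.d.
The $k$ of them nearest to a test point $(x,1)$ thus form a uniformly random
$k$-subset, whose majority label is $-1$ with probability at least $1/2$. With
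probability tending to one, they are the $k$ nearest rows of the whole join.
\end{proof}

Signed weights remove this bias. The next lemma says that, on the balls around
a point, weights of strength $n$ behave like $n$ unprotected records from $P_s$.

\begin{lemma}
\label{lem:dev}
Let the weights have strength $n$ for $s$. Let $\Lambda$ be a measure of finite
total mass $|\Lambda|$ with $\mu_t\le\Lambda$ for all $t$. Fix $x$ and a
measurable function $\psi$ with $|\psi|\le1$, and set
\[
H(r)=\sum_iw_i\psi(Z_i)\ind\{X_i\in B_r\}-\E_{P_s}[\psi(Z)\ind\{X\in B_r\}] .
\]
For $q\ge2$ and $v\ge1/n$, with $C_q$ depending only on $q$,
\[
\Bigl\|\sup_{r:\,\Lambda(B_r)\ge v}\frac{|H(r)|}{\Lambda(B_r)}\Bigr\|_q
\le C_q\sqrt{\frac{|\Lambda|}{nv}} .
\]
\end{lemma}

\begin{proof}
It is enough to show, for $u\ge1/n$, that
\begin{equation}
\label{eq:shell}
\Bigl\|\sup_{r:\,\Lambda(B_r)\le u}|H(r)|\Bigr\|_q\le C_q\sqrt{|\Lambda|u/n}.
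\end{equation}
The lemma then follows by applying \eqref{eq:shell} to the ranges
$2^jv\le\Lambda(B_r)\le2^{j+1}v$, $j\ge0$, and summing a geometric series.

Let $A$ be the union of the balls in \eqref{eq:shell}. They are nested, so
$\Lambda(A)\le\min(u,|\Lambda|)$. Write $H=H_1+H_2$, where $H_2$ is the
conditional mean of $H$ given the partition. Let $a_t(\cdot)$ be the
$\Lambda$-density of the signed measure
$B\mapsto\E_{P_t}[\psi(Z)\ind\{X\in B\}]$. Then $|a_t|\le1$ and
\[
H_2(r)=\int_{B_r}\Bigl(\sum_iw_ia_{S_i}(x')-a_s(x')\Bigr)\Lambda(dx').
\]
Minkowski's integral inequality and \eqref{eq:w2} give
$\|\sup|H_2|\|_q\le q\Lambda(A)/\sqrt n\le q\sqrt{|\Lambda|u/n}$.

For $H_1$, condition on the partition. The weights are then fixed and the $Z_i$
are independent. By symmetrization, $\|\sup|H_1|\|_q$ is at most twice the
corresponding norm for $\sum_i\sigma_iw_i\psi(Z_i)\ind\{X_i\in B_r\}$, where the
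$\sigma_i$ are independent fair signs. Given the $Z_i$, these are partial sums
over the points of $A$, ordered by distance from $x$. Doob's inequality and
\eqref{eq:rio} bound the conditional $L^q$ norm of their maximum by
$2\sqrt{qU}$, where $U=\sum_iw_i^2\ind\{X_i\in A\}$. By \eqref{eq:w1} and
$nu\ge1$, the variable $nU/u$ is a sum of independent $[0,1]$-valued terms of
total mean at most $1$. Hence $\E\exp(nU/u)\le\exp(e-1)$, and
$\|\sqrt U\|_q\le C_q\sqrt{u/n}$. Since $|\Lambda|\ge1$, this proves
\eqref{eq:shell}.
\end{proof}

\begin{theorem}[Asymptotic error of the signed $k$-NN classifier]
\label{th:cons}
Let training and test records be i.i.d.\ from any fixed distribution with all
$\omega_s>0$. Suppose that for some $c>0$, with probability tending to one over
the sensitive column, the weights for every $s$ have strength $cN$. If
$k\to\infty$ and $k/N\to0$, then the signed $k$-NN classifier satisfies
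\[
\lim_{N\to\infty}\E R(\hat y)=R^* .
\]
\end{theorem}

\begin{proof}
We may restrict attention to columns for which the strength condition holds and
$p_t\ge\omega_t/2$ for all $t$. The estimates below are uniform over these
columns. Fix $s$ and put $\Lambda=\sum_t\mu_t$. By the Lebesgue--Besicovitch
differentiation theorem, $\mu_s$-almost every $x$ satisfies $\Lambda(B_r)>0$ for
all $r>0$, $\frac{d\mu_s}{d\Lambda}(x)>0$, and
\begin{equation}
\label{eq:bes}
\lim_{r\downarrow0}\frac1{\Lambda(B_r)}\int_{B_r}f_s\,d\mu_s
=f_s(x)\frac{d\mu_s}{d\Lambda}(x).
\end{equation}
If $x$ is an atom of $\Lambda$, the ratio at $r=0$ equals this limit. Fix such
an almost sure point $x$ with $f_s(x)\ne0$.

For fixed $r>0$, the expected number of records in $B_r$ is of order $N$. Since
$k/N\to0$, Chebyshev's inequality gives $\rho\to0$ in probability. Put
$v=\sqrt k/N$. If $\Lambda(B_\rho)<v$, then at least $k$ records lie in the union
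of the balls with $\Lambda(B_r)<v$. By Markov's inequality, this has probability
at most $Nv/k\to0$. Since $cNv\to\infty$, Lemma~\ref{lem:dev} with $\psi(Z)=Y$
now gives $H(\rho)/\Lambda(B_\rho)\to0$ in probability.

The vote divided by $\Lambda(B_\rho)$ therefore converges in probability to the
right side of \eqref{eq:bes}, which has the sign of $f_s(x)$. Dominated
convergence gives $\E\mathcal E_s\to0$.
\end{proof}

It remains to produce the weights, which we do next.

\section{Signed Weights on Anatomized Training Data}
\label{sec:weights}

We first treat the Xiao--Tao rule. Its buckets eventually become level, and
from then on a fixed fraction of its groups have uniformly random compositions.

\begin{lemma}
\label{lem:xt}
Let $\tau_0=\min(G-N_1,\lfloor N_m/l\rfloor)-1$ and
$J=\lfloor(\tau_0-1)/m\rfloor$. If $J\ge1$, the Xiao--Tao rule admits weights of
strength $J/(2ml)^2$ for every $s$.
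\end{lemma}

\begin{proof}
By induction, no bucket exceeds $\tau$ when $l\tau$ records remain, so the rule
makes exactly $G$ steps. Let $b_t$ denote the current size of bucket $t$. Once
an inequality $b_t\ge b_u-1$ holds, it holds forever: in the case of equality,
$t$ is used only if $u$ is used too.

Consider the moment when $\tau_0$ steps remain. Every bucket has been skipped at
least once, because $G-\tau_0>N_1$. Every bucket has been used at least once,
because $l\tau_0<N_m$. When a bucket is skipped, $l$ others are at least as
large, and when it is used, $m-l$ others are at most as large. So at least
$l+1$ buckets now have size at least $b_{\max}-1$, and at least $m-l+1$ have
size at most $b_{\min}+1$. These two families meet, so
$b_{\max}-b_{\min}\le2$. If the difference is $2$, the same counts show that the
next step uses every largest bucket and no smallest one. Hence the sizes differ
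by at most $1$ whenever $\tau<\tau_0$ steps remain.

For $\tau=m,2m,\dots,Jm$, all buckets thus have equal size. The value sets of
the $J$ groups formed at these steps are independent uniform $l$-subsets of
$\{1,\dots,m\}$. Give the rows of such a group the weight $\zeta/J$, where
$\zeta=m/l$ if the group contains $s$, and $\zeta=-m(l-1)/(l(m-l))$ otherwise.
Give all other rows weight $0$. As $m>l$, we have $|\zeta|\le m$, which implies
\eqref{eq:w1}. The mean of $\zeta\ind\{t\text{ is in the group}\}$ is $1$ for
$t=s$. For $t\ne s$ it is
\[
\frac ml\cdot\frac{l(l-1)}{m(m-1)}-\frac{m(l-1)}{l(m-l)}\cdot\frac{l(m-l)}{m(m-1)}=0 .
\]
So $\sum_iw_ia_{S_i}-a_s$ is a sum of $J$ independent centered terms bounded by
$2ml/J$, and \eqref{eq:rio} gives \eqref{eq:w2}.
\end{proof}

This strength is linear in $N$, but depends poorly on $l$, $m$ and the counts.
To obtain the best dependence, we combine McNaughton's wrap-around rule
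\cite{mcn} with one round of the trades used in the Curveball algorithm for
randomizing binary matrices \cite{curve}.

\begin{definition}
\emph{Traded anatomy} is the following grouping rule.
\begin{enumerate}
\item List the records with value $1$, then those with value $2$, and so on, in
random order within each value. Put the $i$-th record into the \emph{initial
group} $i\bmod G$.
\item Pair the $G$ initial groups by a uniformly random perfect matching. Number
the groups of the $j$-th pair $2j-1$ and $2j$. Let $\Delta_j$ be the set of
values that occur in exactly one of the two.
\item Independently for each $j$, pool the records of the pair whose values lie
in $\Delta_j$. Give a uniformly random half of them to group $2j-1$ and the rest
to group $2j$.
\end{enumerate}
\end{definition}

Since $N_1<G$, each initial group has $l$ distinct values, and the trades
preserve this. For $t\in\Delta_j$, let $\xi_{jt}=1$ if $t$ ends in group $2j-1$,
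and $\xi_{jt}=-1$ otherwise. For $t\ne s$, let $\lambda_{st}$ be the expected
number of $j$ with $s,t\in\Delta_j$. It is a function of the counts, given by
\eqref{eq:lambda} below. Weighting by inverse inclusion frequencies, in the
manner of Horvitz and Thompson \cite{ht}, we set
\begin{equation}
\label{eq:weights}
W_j=\frac{|\Delta_j|-1}{|\Delta_j|}\sum_{t\in\Delta_j\setminus\{s\}}
\frac{p_t}{\lambda_{st}}(\xi_{js}-\xi_{jt}),\qquad
w_i=\begin{cases}1/N+W_j&\text{in group }2j-1,\\ 1/N-W_j&\text{in group }2j,\end{cases}
\end{equation}
with $W_j=0$ when $s\notin\Delta_j$. The term $1/N$ estimates an average over
all values. Each trade compares $s$ with the other traded values, and these
comparisons move the estimate from the average to $s$.

\begin{theorem}[Strength of traded anatomy]
\label{th:trade}
For every $s$, the weights \eqref{eq:weights} have strength
$n_s/(200\kappa)^2$.
\end{theorem}

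\begin{proof}
\emph{Step 1: any two values are compared often.} Let
$F_{11},F_{10},F_{01},F_{00}$ be the fractions of initial groups containing both
$s$ and $t$, only $s$, only $t$, and neither. Two given groups are paired with
probability $1/(G-1)$, so
\begin{equation}
\label{eq:lambda}
\lambda_{st}=\frac{G^2}{G-1}(F_{11}F_{00}+F_{10}F_{01}).
\end{equation}
We claim that $F_{11}F_{00}+F_{10}F_{01}\ge V_sV_t$. Neither side changes if
presence and absence are exchanged for one of the two values, so we may assume
$\pi_s,\pi_t\le1/2$. With $z=F_{11}-\pi_s\pi_t\ge-\pi_s\pi_t$, we have
\[
F_{11}F_{00}+F_{10}F_{01}=2V_sV_t+z(1-2\pi_s)(1-2\pi_t)+2z^2\ge V_sV_t .
\]
Thus $\lambda_{st}\ge GV_sV_t$, and
\begin{equation}
\label{eq:ratio}
\frac{p_t}{\lambda_{st}}\le\frac1{GV_s}\cdot\frac1{l(1-\pi_t)} .
\end{equation}

\emph{Step 2: the weights are small.} We show that the symmetric difference
$\Delta$ of the value sets of any two initial groups satisfies
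\begin{equation}
\label{eq:bal}
\sum_{t\in\Delta}\frac1{l(1-\pi_t)}\le8\kappa .
\end{equation}
The light values contribute at most $2l\cdot2/l=4$. Suppose that there are heavy
values, say $1,\dots,m_0$. Then $m_0<2l$, because $\sum_t\pi_t=l$. Put
$M_t=G-N_t$ and $T_t=M_1+\dots+M_t$, with $T_0=0$. The records with value $t$ end
at a list position congruent to $-T_t$ modulo $G$. Hence initial group $g$ lacks
$t$ exactly when $[T_{t-1},T_t)$ contains an integer congruent to $-g$.

Define $u(i)=1/M_t$ for integers $i\in[T_{t-1},T_t)$ with $t\le m_0$, and
$u(i)=0$ for $i\ge T_{m_0}$. This sequence is nonincreasing and has sum $m_0$.
Along a residue class modulo $G$, the first term is at most $u(0)$, and each
later term is at most the average of the $G$ consecutive terms ending with it.
Therefore
\[
\sum_{\substack{t\text{ heavy}\\ g\text{ lacks }t}}\frac1{l(1-\pi_t)}
=\frac Gl\sum_{i\equiv-g}u(i)\le\frac Gl\Bigl(\frac1{M_1}+\frac{m_0}G\Bigr)\le\kappa+1 .
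\]
Each value in $\Delta$ is lacking from one of the two groups. The sum in
\eqref{eq:bal} is thus at most $4+2(\kappa+1)\le8\kappa$.

By \eqref{eq:ratio} and \eqref{eq:bal},
$|W_j|\le\bar W:=16\kappa/(GV_s)$. Split the initial groups into those that
contain $s$ and those that do not, and call the members of the smaller family
\emph{marked} (either family in case of a tie). There are $K\le2GV_s$ marked
groups, and each pair with $s\in\Delta_j$ contains one. Since $GV_s=ln_s$,
\begin{equation}
\label{eq:KW}
lK\bar W^2\le512\kappa^2/n_s .
\end{equation}
It follows that $\max_i|w_i|\le17\kappa/n_s$ and
$\sum_iw_i^2=1/N+2l\sum_jW_j^2\le1025\kappa^2/n_s$. This gives \eqref{eq:w1}.

\emph{Step 3: the weights are unbiased.} Fix $a\in[-1,1]^m$. Values common to
the two groups of a pair cancel, so
\[
\sum_iw_ia_{S_i}=\sum_tp_ta_t+\sum_jO_j,\qquad
O_j=W_j\sum_{u\in\Delta_j}\xi_{ju}a_u .
\]
Given the matching, $\E[\xi_{jt}\xi_{ju}]=-1/(|\Delta_j|-1)$ for distinct
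$t,u\in\Delta_j$. The conditional mean of $O_j$ is therefore
\[
\bar O_j=\ind\{s\in\Delta_j\}\sum_{t\in\Delta_j\setminus\{s\}}
\frac{p_t}{\lambda_{st}}(a_s-a_t).
\]
By the definition of $\lambda_{st}$, we have
$\E\sum_j\bar O_j=\sum_tp_t(a_s-a_t)$. Hence $\E\sum_iw_ia_{S_i}=a_s$.

\emph{Step 4: the fluctuations are small.} Condition first on the matching. A
uniformly random half of $\Delta_j$ can be drawn by pairing its elements at
random and tossing a fair coin for each of the at most $l$ pairs. So
\eqref{eq:rio} gives $\|\sum_u\xi_{ju}a_u\|_q\le2\sqrt{ql}$, and
$\|O_j-\bar O_j\|_q\le4\bar W\sqrt{ql}$. These differences are conditionally
independent, and at most $K$ of them are not identically zero. A second use of
\eqref{eq:rio} gives $\|\sum_j(O_j-\bar O_j)\|_q\le4q\bar W\sqrt{lK}$.

Now reveal the partners of the $K$ marked groups one at a time. They determine
$\sum_j\bar O_j$. Suppose that the current group has no partner yet, and that
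$g'$ and $g''$ are two possible partners. Transposing $g'$ and $g''$ is a
bijection between the two corresponding sets of completions of the matching. It
changes two pairs, and $|\bar O_j|\le\bar W$ for every possible pair. The Doob
martingale of $\sum_j\bar O_j$ thus has differences bounded by $4\bar W$, and
$\|\sum_j\bar O_j-\E\sum_j\bar O_j\|_q\le4\bar W\sqrt{qK}$.

By \eqref{eq:KW}, the two bounds add up to at most
$8q\bar W\sqrt{lK}\le200\kappa q/\sqrt{n_s}$. This is \eqref{eq:w2}.
\end{proof}

\begin{corollary}
\label{cor:cons}
Let the records be i.i.d.\ with $0<\omega_s<1/l$ for all $s$, and let
$k\to\infty$ and $k/N\to0$. Under either the Xiao--Tao rule or traded anatomy,
the expected error of the signed $k$-NN classifier tends to $R^*$.
\end{corollary}

\begin{proof}
We have $p_s\to\omega_s$ in probability. With probability tending to one,
$N_1<N/l$, $\kappa$ is bounded, and $J$ and all $n_s$ exceed a constant multiple
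of $N$. The classifier may be defined arbitrarily outside this event. Apply
Theorem~\ref{th:cons} with Lemma~\ref{lem:xt} or Theorem~\ref{th:trade}.
\end{proof}

The condition $\omega_s<1/l$ only ensures that the data can be published. If it
fails, then with probability at least $1/2-o(1)$ there is no $l$-diverse
partition.

\section{Optimal Convergence Under $l$-Diversity}
\label{sec:conv}

We now turn strength into a convergence rate, and then prove that traded
anatomy gives the best rate. In this section, $c$, $C$ and $C_1$ denote positive
constants that depend only on $d,\alpha,\beta,L,b,C_0$. The values of $c$ and
$C$ may change from line to line.

\subsection{Upper Bound}

Given weights of strength $n$ for $s$, put $h=(1+n)^{-1/(2\beta+d)}$. For
$\beta\le1$, we use signed $k$-NN with $k=\lceil Nh^d\rceil$. For $\beta>1$, we
replace the vote by a local polynomial fit with the same weights. Let $\Phi(x')$
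be the vector of monomials of degree less than $\beta$ in $(x'-x)/h$, with first
entry $1$, and let
\[
\widehat\Sigma=h^{-d}\sum_{X_i\in B_h}w_i\Phi(X_i)\Phi(X_i)^T,\qquad
\hat u=h^{-d}\sum_{X_i\in B_h}w_iY_i\Phi(X_i).
\]
The prediction is the sign of the first entry of $\widehat\Sigma^{-1}\hat u$, and
is arbitrary if $\widehat\Sigma$ is singular.

\begin{theorem}[Convergence rate with signed weights]
\label{th:upper}
These classifiers satisfy $\sup_{\mathcal P}\E\mathcal E_s\le C(1+n)^{-\gamma}$.
\end{theorem}

\begin{proof}
Since $\mathcal E_s\le1$, we may assume that $n$ exceeds a large constant. Then
$h$ is small and $Nh^d\ge nh^d\ge h^{-2\beta}/2$. Let $\Lambda$ be $b$ times
Lebesgue measure on $[0,1]^d$, let $q=\alpha+2$, and let $\delta=Ch^\beta$ with
$C$ large. We will show that
\begin{equation}
\label{eq:point}
\Pr\{\hat y(x,s)\ne\sgn f_s(x)\}\le(\delta/|f_s(x)|)^q
\qquad\text{whenever }|f_s(x)|>\delta .
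\end{equation}
The margin condition then yields the theorem:
\[
\E\mathcal E_s\le C_0\delta^{1+\alpha}
+\sum_{j\ge0}C_0(2^{j+1}\delta)^{1+\alpha}2^{-jq}\le Ch^{\beta(1+\alpha)} .
\]

Let $\beta\le1$ and $v=h^d/2$. The union of the balls with $\Lambda(B_r)<v$
contains at most $k/2$ records in expectation. For a suitable $C_1$, the ball
$B_{C_1h}$ contains at least $2k$ records in expectation. By Chernoff's bounds,
$\Lambda(B_\rho)\ge v$ and $\rho\le C_1h$ hold outside an event of probability
at most $2e^{-ck}\le Ch^{\beta q}$. When they hold, the H\"older condition and
$|f_s(x)|>\delta$ give
\[
\sgn f_s(x)\int_{B_\rho}f_s\,d\mu_s\ge\frac{|f_s(x)|}2\mu_s(B_\rho)
\ge\frac{|f_s(x)|}{2b^2}\Lambda(B_\rho).
\]
A wrong prediction then forces
$|H(\rho)|/\Lambda(B_\rho)\ge|f_s(x)|/(2b^2)$, where $\psi(Z)=Y$. The supremum in
Lemma~\ref{lem:dev} has $L^q$ norm at most $Ch^\beta$, so Markov's inequality
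and $|f_s|\le1$ give \eqref{eq:point}.

Let $\beta>1$. Put $\Sigma=h^{-d}\int_{B_h}\Phi\Phi^Td\mu_s$ and
$u=h^{-d}\int_{B_h}\Phi f_s\,d\mu_s$. Both have bounded entries. The set
$B_h\cap[0,1]^d$ contains an orthant of $B_h$, and a nonzero polynomial cannot
vanish on it, so the least eigenvalue of $\Sigma$ is at least $c$. Writing
$T_x=\Phi^T\vartheta$ gives $|u-\Sigma\vartheta|\le Ch^\beta$. The first entry of
$\Sigma^{-1}u$ is therefore within $Ch^\beta$ of $T_x(x)=f_s(x)$.

Let $\eta$ be the largest absolute entry of $\widehat\Sigma-\Sigma$ and
$\hat u-u$. Lemma~\ref{lem:dev}, applied to each entry with $v=\Lambda(B_h)$,
gives $\|\eta\|_q\le Ch^\beta$. If $\eta$ is below a small constant, then
$\widehat\Sigma$ is invertible and
$|\widehat\Sigma^{-1}\hat u-\Sigma^{-1}u|\le C\eta$. A wrong prediction thus
forces $\eta\ge c|f_s(x)|$, and Markov's inequality again gives
\eqref{eq:point}.
\end{proof}

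\subsection{Lower Bound}

A classifier need not be linear in the group totals, so we must bound all the
information in a group. The next lemma shows that a change in one of $r$
shuffled records is hard to detect, and that changes with sum zero are harder
still. Write $\|\cdot\|$ for the norm of $L^2(Q)$.

\begin{lemma}
\label{lem:info}
Let $r\ge2$, and let $\nu_1,\dots,\nu_r$ be densities with values in
$[1/2,3/2]$ with respect to a probability measure $Q$. Let $\varphi$ be bounded
with $\int\varphi\,dQ=0$. Draw independent records with densities
$\nu_i+\tau\theta_i\varphi$, and observe them in uniformly random order. The
Fisher information $\mathcal I$ about $\tau$ at $\tau=0$ satisfies
\[
\mathcal I\le68\|\varphi\|^2\Bigl[\frac{(\sum_i\theta_i)^2}r
+\frac{(\sum_i|\theta_i|)^2}{r^2}\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\Sym$ denote the average over all permutations of the arguments. The
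likelihood at $\tau=0$ is $\mathcal L=\Sym(\nu_1\otimes\dots\otimes\nu_r)$. Its
derivative is $\sum_i\theta_i\mathcal L_i$, where $\mathcal L_i$ is obtained by
replacing $\nu_i$ with $\varphi$. With all integrals taken against powers of
$Q$, we claim that
\begin{equation}
\label{eq:two}
\int\frac{\mathcal L_i^2}{\mathcal L}\le\frac{4\|\varphi\|^2}r,\qquad
\int\frac{(\mathcal L_i-\mathcal L_j)^2}{\mathcal L}\le\frac{64\|\varphi\|^2}{r^2}.
\end{equation}
The derivative equals
$(\sum_i\theta_i)\mathcal L_1+\sum_i\theta_i(\mathcal L_i-\mathcal L_1)$. So
\eqref{eq:two} and the triangle inequality give
$\sqrt{\mathcal I}\le\|\varphi\|(2|\sum_i\theta_i|/\sqrt r+8\sum_i|\theta_i|/r)$,
and the lemma follows by Cauchy--Schwarz.

To prove \eqref{eq:two}, we use the blanket decomposition of \cite{blanket}. Call
$i$ special in the first bound, and $i\ne j$ special in the second. For every
other index $t$, write $\nu_t=\frac12\cdot1+\frac12(2\nu_t-1)$, a mixture of two
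densities. This expresses $\mathcal L$ and the function in the numerator as
averages over a uniformly random set $T$ of nonspecial indices, namely those
that receive the density $1$. The map $(y,z)\mapsto y^2/z$ is jointly convex,
with $0/0=0$. Apply Jensen's inequality first to the average over $T$, and then
to the average over the positions of the nonspecial indices outside $T$. The
densities of these indices integrate to one. Each integral in \eqref{eq:two} is
thus at most the mean over $T$ of the same integral for a smaller group, made of
the special records and $|T|$ records with density $1$. Let $r'$ be its size.

In the first case, $r'=1+\mathrm{Bin}(r-1,1/2)$. The likelihood of the smaller
group is at least $1/2$, and the function in the numerator is
$\frac1{r'}\sum_a\varphi(z_a)$. The integral is at most $2\|\varphi\|^2/r'$, and
$\E[1/r']\le2/r$.

In the second case, $r'=2+\mathrm{Bin}(r-2,1/2)$. The likelihood is at least
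$1/4$, and the function in the numerator is
\[
\frac1{r'(r'-1)}\sum_{a\ne a'}\varphi(z_a)\chi(z_{a'}),\qquad\chi=\nu_j-\nu_i .
\]
Both $\varphi$ and $\chi$ have mean zero, and $|\chi|\le1$. The square of this
function therefore has integral
\[
\frac{\|\varphi\|^2\|\chi\|^2+(\int\varphi\chi\,dQ)^2}{r'(r'-1)}
\le\frac{2\|\varphi\|^2}{r'(r'-1)} .
\]
Finally, $\E[1/(r'(r'-1))]\le4/(r(r-1))\le8/r^2$.
\end{proof}

For a partition and a vector $\theta\in[-1,1]^m$, define
\begin{equation}
\label{eq:I}
I(\theta)=\sum_{\mathcal G}\frac{(\sum_{i\in\mathcal G}\theta_{S_i})^2}{|\mathcal G|}
+\sum_{\mathcal G}\frac{(\sum_{i\in\mathcal G}|\theta_{S_i}|)^2}{|\mathcal G|^2}.
\end{equation}
For the lower bounds, we assume that
\begin{equation}
\label{eq:range}
\alpha\beta\le d,\qquad\alpha\min(\beta,1)\le1,\qquad
C_0\ge C_0^*(d,\alpha,\beta,L),
\end{equation}
where $C_0^*$ is the constant produced in the next proof. This range includes
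$\alpha=0$ for every $\beta$, and $\alpha=1$ for every $\beta\le d$.

\begin{lemma}
\label{lem:prior}
Assume \eqref{eq:range} and fix a grouping rule. Let $\mathcal J$ be a set of
sensitive values. Let $\theta^s\in[-1,1]^m$, $s\in\mathcal J$, have disjoint
supports, with $\theta^s_s=1$ and $I(\theta^s)\le I_s$ for every partition that
the rule can output. There is a prior on $\mathcal P$ under which every
classifier trained on $IT$ and $ST$ has
\[
\E\mathcal E_s\ge c(1+I_s)^{-\gamma}\qquad\text{for all }s\in\mathcal J .
\]
\end{lemma}

\begin{proof}
Choose a radial function $\phi:\mathbb{R}^d\to[0,1]$ that equals $1$ for
$|x|\le1/8$ and $0$ for $|x|\ge3/8$. For $\beta\le1$, take
$\phi=\frac12+\frac12\sgn(z)\min(1,|z|^\beta)$ with $z=2-8|x|$. For $\beta>1$,
take a smooth monotone profile with nonzero slope at height $1/2$. In both
cases $\phi$ is H\"older of order $\beta$ and, by \eqref{eq:range},
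\begin{equation}
\label{eq:level}
\vol\{|\phi-1/2|\le u\}\le Cu^{1/\min(\beta,1)}\le Cu^\alpha\qquad(0<u\le1/4).
\end{equation}

For $s\in\mathcal J$, let $h=(1+I_s)^{-1/(2\beta+d)}$ and
$a=h\lfloor h^{\alpha\beta/d-1}\rfloor$. Then
$2^{-d}h^{\alpha\beta}\le a^d\le h^{\alpha\beta}$. Cut $[0,a]^d$ into cubes of
side $h$ with centers $z_j$. With independent fair bits
$\sigma_{sj}\in\{0,1\}$, define on $[0,1]^d$
\[
g_s(x)=\varepsilon\Bigl[h^\beta\sum_j\sigma_{sj}\,\phi\Bigl(\frac{x-z_j}h\Bigr)
-\frac{h^\beta}2-\sum_{i=1}^d(x_i-a)_+^\beta\Bigr].
\]
The bumps have disjoint supports, so the H\"older constant of the bracket is
bounded in terms of $d$ and $\beta$. Fix
$\varepsilon=\varepsilon(d,\beta,L)\le1/(8d+8)$ small enough that $g_s$
satisfies the H\"older condition. Then $|g_s|\le1/8$.

Let every $\mu_t$ be uniform on $[0,1]^d$. Set $f_s=g_s$ for $s\in\mathcal J$.
Set $f_t=1/4+\theta^s_tg_s$ for $t\ne s$ in the support of $\theta^s$, and
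$f_t=1/4$ for all remaining $t$.

We check the margin condition. For $t\notin\mathcal J$, it follows from
$f_t\ge1/8$ once $C_0\ge8^\alpha$. If $u<\varepsilon h^\beta/4$, the set
$\{|g_s|\le u\}$ lies in the cubes with $\sigma_{sj}=1$. By \eqref{eq:level}, its
volume is at most
$Ca^d(u/(\varepsilon h^\beta))^\alpha\le C(u/\varepsilon)^\alpha$. If
$\varepsilon h^\beta/4\le u\le\varepsilon$, the set lies in
$[0,a+(u/\varepsilon)^{1/\beta}]^d$, whose volume is at most
$C(u/\varepsilon)^\alpha$ because $d/\beta\ge\alpha$. For $u>\varepsilon$ this
bound is trivial. These constants depend only on $d,\alpha,\beta,L$, and they
define $C_0^*$. So the prior is supported on $\mathcal P$.

Let $Q$ be the uniform law on $[0,1]^d\times\{-1,1\}$. Then $P_t$ has density
$1+yf_t(x)\in[1/2,3/2]$. Condition on the partition, whose law does not depend
on the bits, and move one bit $\sigma_{sj}$ continuously from $0$ to $1$. The
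density of $P_t$ has derivative $\theta^s_t\varphi$, where
\[
\varphi(x,y)=\varepsilon h^\beta y\,\phi((x-z_j)/h),\qquad
\|\varphi\|^2\le\varepsilon^2h^{2\beta+d}.
\]
The groups are independent, so their Fisher informations add. By
Lemma~\ref{lem:info}, the information in the published tables is at most
$68\varepsilon^2h^{2\beta+d}I_s\le68\varepsilon^2<1$ along the whole path. The
total variation distance between the endpoints is at most half the integral of
the square root of the information, and hence at most $1/2$.

On the ball $|x-z_j|\le h/8$, we have $f_s=\pm\varepsilon h^\beta/2$, with the
sign given by $\sigma_{sj}$. At each point of this ball, any classifier
therefore has the wrong sign with probability at least $1/4$. Summing over the
cubes gives $\E\mathcal E_s\ge ch^\beta a^d\ge ch^{\beta(1+\alpha)}$.
\end{proof}

\subsection{The Minimax Rate}

We can now state the main result.

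\begin{theorem}[Minimax rate on anatomized training data]
\label{th:main}
Assume \eqref{eq:range}. For all $l\ge2$, all counts with $2l\mid N$ and
$N_1<N/l$, and all test probabilities $\omega_s$,
\[
c\,\kappa^{-\gamma}\sum_s\frac{\omega_s}{(1+n_s)^{\gamma}}
\;\le\;\inf\,\sup_{\mathcal P}\,\bigl(\E R(\hat y)-R^*\bigr)
\;\le\;C\,\kappa^{2\gamma}\sum_s\frac{\omega_s}{(1+n_s)^{\gamma}} .
\]
The infimum is over all grouping rules and all classifiers trained on $IT$ and
$ST$. Traded anatomy attains the upper bound, with signed $k$-NN when
$\beta\le1$ and with the local polynomial fit when $\beta>1$. If
$N_1\le N/(l+1)$, the two sides agree up to a factor that depends only on
$d,\alpha,\beta,L,b,C_0$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{th:trade} and \ref{th:upper}. For the
lower bound, we find for each $s$ a vector $\theta^s$ with
$I(\theta^s)\le8\kappa n_s$ on every $l$-diverse partition. Let $e_s$ be the
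$s$-th unit vector. In sums over groups, $r$ is the size of the group and
$a_t\le r/l$ is its count of the value $t$. Since $r\ge l$, there are at most
$N/l$ groups. For heavy $s$, the formula $n_s=N\pi_s(1-\pi_s)/l^2$ gives
\begin{equation}
\label{eq:heavy}
N(1-\pi_s)/l^2\le2n_s,\qquad N/l^3\le2(\kappa-1)n_s .
\end{equation}

\emph{Case 1: $s$ is light.} Take $\theta^s=e_s$. Then
$I(\theta^s)\le2\sum a_s^2/r\le2N_s/l\le4n_s$.

\emph{Case 2: $s=1$ is heavy.} Take
$\theta^1=e_1-\frac1{l-1}\sum_{t>1}e_t$. Since $0\le r-la_1\le r$, the first sum
in \eqref{eq:I} is
\[
\sum\frac{(r-la_1)^2}{(l-1)^2r}\le\frac{N-lN_1}{(l-1)^2}
\le\frac{4N(1-\pi_1)}{l^2}\le8n_1 .
\]
In each group, $a_1+(r-a_1)/(l-1)\le2r/l$. The second sum is thus at most
$4N/l^3\le8(\kappa-1)n_1$, by \eqref{eq:heavy}.

\emph{Case 3: $s\ge2$ is heavy.} Take $\theta^s=e_s-e_{s-1}$. The difference
$|a_s-a_{s-1}|$ is at most $r/l$, and also at most
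$(r/l-a_s)+(r/l-a_{s-1})$. Since $N_{s-1}\ge N_s$, the first sum in \eqref{eq:I}
is at most
\[
\frac{(G-N_s)+(G-N_{s-1})}l\le\frac{2N(1-\pi_s)}{l^2}\le4n_s .
\]
The second sum is again at most $4N/l^3\le8(\kappa-1)n_s$.

Divide the values into at most four families: the light values, the value $1$ if
it is heavy, the even heavy values, and the odd heavy values above $1$. Within
each family, the vectors $\theta^s$ have disjoint supports. Apply
Lemma~\ref{lem:prior} to each family with $I_s=8\kappa n_s$, and mix the priors
with equal probabilities. Under the mixture,
$\E\mathcal E_s\ge c(1+8\kappa n_s)^{-\gamma}$ for all $s$ simultaneously.
Multiplying by $\omega_s$ and summing gives the lower bound. The last claim of
the theorem follows from $\kappa\le5/2$.
\end{proof}

The choice of grouping rule matters, as the following consequence shows.

\begin{corollary}
Assume \eqref{eq:range}. Let $l$ values have count $2M$ and two values $s,s'$
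have count $M$, where $l\mid M$. Traded anatomy achieves
$\sup_{\mathcal P}\E\mathcal E_s\le C(1+M/l)^{-\gamma}$. Under the Xiao--Tao rule,
every classifier has $\sup_{\mathcal P}\E\mathcal E_s\ge c(1+M/l^2)^{-\gamma}$.
\end{corollary}

\begin{proof}
Here $N=2M(l+1)$, $\kappa\le5/2$ and $n_s\ge M/(2l)$, so
Theorems~\ref{th:trade} and \ref{th:upper} give the first claim. The first $M$
groups of the Xiao--Tao rule contain neither $s$ nor $s'$. Each of these two
values is absent from exactly $2M/l$ of the remaining $M+2M/l$ groups. So at most
$4M/l$ groups contain exactly one of them, and
$I(e_s-e_{s'})\le4M/l^2+4M/l^2$. Apply Lemma~\ref{lem:prior} with
$\mathcal J=\{s\}$.
\end{proof}

Table~\ref{tab:sum} compares the results. The rate stated in \cite{mc16} improves
as $l$ grows, but it measures the distance to the limit of 1-NN on the join.
Theorem~\ref{th:main} shows that convergence to $R^*$ must become slower as $l$
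grows.

\begin{table}[htb]
\centering
\caption{Comparison of Error Bounds and Rates}
\label{tab:sum}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Unprotected data} \cite{stone,at}
&\textbf{Join, as stated in} \cite{mc16}
&\textbf{This paper}\\ \hline
Asymptotic error&$R^*$&between $R_A^*$ and $2R_A^*$&$R^*$\\ \hline
Convergence rate&$N_s^{-\gamma}$ on value $s$
&$(Nl)^{-2/(d+1)}$, to the 1-NN limit
&$\bigl(1+\frac{N_s}l(1-\frac{lN_s}N)\bigr)^{-\gamma}$ on value $s$\\ \hline
Matching lower bound&yes&none&yes, uniformly when $N_1\le N/(l+1)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}

With signed weights, a nearest neighbor classifier trained on anatomized data
reaches the Bayesian error of the original population. The cost of
$l$-diversity is a loss of sample size: $N_s$ records count as
$(N_s/l)(1-lN_s/N)$. Traded anatomy attains this for every sensitive value, and
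no grouping based on the sensitive column can improve on it by more than a
constant when $N_1\le N/(l+1)$.

Some questions remain. For the largest feasible $l$, our bounds differ by a
factor of order $\kappa^{3\gamma}$, which grows as $N_1$ approaches $N/l$. We
have not treated groupings that inspect the identifying attributes or the
labels, and our choice of $k$ uses the smoothness $\beta$. The results are
theoretical, and the constants have not been tuned for practical use.

\end{document}
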